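# Sharp Approximation Bounds for Sign-Structured Quadratic Maximization over $\ell_p$ Balls and Nearly Ellipsoidal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang proved that the semidefinite programming (SDP) relaxation of $\max\{x^TQx : x^2\in\mathcal F\}$ has ratio at least $\alpha=0.87856\cdots$ when $\mathcal F$ is closed and convex and $Q$ lies in a cone of sign-structured positive semidefinite matrices containing the graph Laplacians. They also gave a finer bound $h(A)$ in terms of a statistic $A$ of the SDP solution. We determine how far these bounds can be raised on that cone when the geometry of $\mathcal F$ is taken into account. For $2\le p<\infty$ and $\kappa\ge1$, consider the feasible sets whose norm has $p$-concavity constant at most $\sqrt\kappa$. We replace $h$ by a function $h_{p,\kappa}$, defined by a one-dimensional Gaussian variational problem, and construct weighted Laplacians that attain the new bound asymptotically. The worst-case ratio is therefore exactly $\min h_{p,\kappa}$. Under the Unique Games Conjecture it is NP-hard to do better. For the $\ell_p$ ball with $2<p<\infty$, the ratio exceeds both $\alpha$ and the optimal ratio for general positive semidefinite matrices, and it is $\alpha+\Theta(1/p)$ as $p\to\infty$. For the sets within a factor $\lambda$ of an axis-parallel ellipsoid, the worst-case ratio equals $\alpha$ if and only if $\lambda\ge1.16089\cdots$.

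**Key words:** quadratic maximization, semidefinite programming relaxation, performance ratio, $\ell_p$ Grothendieck problem, max-cut.

**AMS subject classification:** 90C20, 90C22, 68Q17, 68W25.

## 1 Introduction

Goemans and Williamson [8] showed that the maximum of a graph Laplacian over the cube is at least $\alpha=0.87856\cdots$ times the value of its SDP relaxation. Feige and Schechtman [7] proved that this constant is best possible for the relaxation. By [11, 15] it is best possible for all polynomial-time algorithms, assuming $\mathrm P\ne\mathrm{NP}$ and Khot's Unique Games Conjecture [10]. A proof of that conjecture has recently been announced [18].

Zhang [21] extended the bound $\alpha$ to the constraint $x^2\in\mathcal F$, with $\mathcal F$ any closed convex set, for positive semidefinite matrices with nonpositive off-diagonal entries. Xu and Zhang [20] enlarged this class of matrices to a cone that allows both signs. On Zhang's class they also refined $\alpha$ to $h(A)$, where
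$$h(a)=\frac{1-\frac2\pi\arcsin a}{1-a}$$
and $A$ is a weighted mean of the correlations in the SDP solution. Neither bound depends on $\mathcal F$. Yet $\mathcal F$ clearly matters: if the feasible region is an ellipsoid, the problem is an eigenvalue problem and the relaxation is exact. We ask how much can be gained between the ellipsoid and the cube, and where the gain disappears.

The most studied intermediate case is the $\ell_p$ ball with $2<p<\infty$. Write $\gamma_p$ for the $L^p$ norm of a standard normal variable and $p^*=p/(p-1)$. For general matrices with zero diagonal, the optimal approximation ratio is $\gamma_p^{-2}$ [12, 9]. For positive semidefinite matrices it is $\gamma_{p^*}^2$ [19, 1], which tends to Nesterov's $2/\pi$ [16] as $p\to\infty$. For Laplacians, the maximum was studied as a graph invariant in [3]. The best ratio we know of in that case is $\max\{\alpha,\gamma_{p^*}^2\}$, and we know of no matching example.

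We measure a feasible set by an exponent $p$ and a concavity constant $\kappa$. The $\ell_p$ ball has $\kappa=1$, and sets close to an ellipsoid have $p=2$. In Section 2 we prove a bound $h_{p,\kappa}(A)\ge h(A)$ on the whole cone of [20]. In Section 3 we show that it is tight at every $A\in(-1,0)$, so that the worst-case ratio is $\alpha_{p,\kappa}=\min h_{p,\kappa}$. In Section 4 we show that, under the Unique Games Conjecture, it is NP-hard to beat $\alpha_{p,\kappa}$. In Section 5 we find exactly the pairs $(p,\kappa)$ for which $\alpha_{p,\kappa}=\alpha$. No $\ell_p$ ball with finite $p$ is among them. For example, the ratio for $p=4$ lies between $0.891$ and $0.895$, whereas $\gamma_{4/3}^2=0.757\cdots$. On the other hand, $\alpha$ is already tight for sets within a factor $1.16089\cdots$ of a Euclidean ball, and it is not tight for any smaller factor.

Several of our tools are borrowed. Rounding by a function of a Gaussian projection is due to Feige and Langberg [6], and it is combined with rescaling in the work on $\ell_p$ balls [19, 12]. O'Donnell and Wu [17] matched such roundings with Gaussian graphs for max-cut, using Borell's theorem [4]. The use of Jensen's inequality comes from [8, 20], and the reduction in Section 4 is that of [11]. Our contribution is to identify the extremal constraint in each class, and to analyze these constructions for real, possibly very large, variables under that constraint.

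Throughout, powers and inequalities of vectors are componentwise, $e$ is the all-one vector, and $\langle Q,Z\rangle=\sum q_{ij}Z_{ij}$. We write $y_+=\max\{y,0\}$. The pair $(g,g_a)$ consists of standard normal variables with correlation $a$, and $\Phi$ is their distribution function. The pair $(G,G_a)$ in $\Re^m\times\Re^m$ consists of $m$ independent copies of $(g,g_a)$. Norms and expectations of functions on $\Re^m$ refer to Gaussian measure, and those of functions on a finite set refer to uniform measure. We fix $2\le p<\infty$ and $\kappa\ge1$, and we put $r=p/2$ and $r'=p/(p-2)\in(1,\infty]$.

## 2 Quadratic maximization over $p$-concave sets

We study the problem and relaxation
$$(QP)\quad \max\{x^TQx \mid x^2\in\mathcal F\},\qquad\qquad (R)\quad \max\{\langle Q,Z\rangle \mid \operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0\},$$
with optimal values $v(QP)$ and $v(R)$.

Let $\mathcal O(Q)$ be $Q$ with its off-diagonal entries negated. As in [20], $M^-$ is the set of positive semidefinite matrices with nonpositive off-diagonal entries, and $M^+=\mathcal O(M^-)$. We write $\mathcal C=M^++M^-$ for the cone they generate. Its members are positive semidefinite [20, Lemma 2.6].

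Let $\widehat Q$ have diagonal entries $q_{ii}$ and off-diagonal entries $-|q_{ij}|$. If $Q=Q^++Q^-$ with $Q^\pm\in M^\pm$, then
$$d^T\widehat Qd\ \ge\ d^T\mathcal O(Q^+)d+d^TQ^-d\ \ge\ 0\qquad\text{for all } d\ge0. \tag{2.1}$$
This implies $\widehat Q\succeq0$. Conversely, $\widehat Q\succeq 0$ implies that $Q$ is a sum of matrices $vv^T$ with at most two nonzero entries in $v$ [2], so $Q\in\mathcal C$. Thus $\mathcal C$ is the familiar cone of scaled diagonally dominant matrices. We shall need only (2.1).

We assume that $\mathcal F\subseteq\Re^n_+$ is compact and convex, contains a positive vector, and is closed downwards in $\Re^n_+$. The last assumption costs nothing, since for $Q\succeq0$ the downward closure changes neither optimal value. For $y\ge0$ let $\|y\|_{\mathcal F}=\min\{s\ge0\mid y\in s\mathcal F\}$. This gauge is monotone and sublinear.

**Definition 2.1** *The set $\mathcal F$ is* $(p,\kappa)$-concave *if every bounded random vector $Y\ge0$ satisfies*
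$$\big(\mathbb E\|Y\|_{\mathcal F}^r\big)^{1/r}\le\kappa\,\big\|(\mathbb E\,Y^r)^{1/r}\big\|_{\mathcal F}.$$

In the language of Banach lattices [14], the norm $\|x^2\|_{\mathcal F}^{1/2}$ has $p$-concavity constant at most $\sqrt\kappa$. The condition clearly holds if, for some weights $m_i>0$,
$$\Big(\sum m_iy_i^r\Big)^{1/r}\le\|y\|_{\mathcal F}\le\kappa\Big(\sum m_iy_i^r\Big)^{1/r}\qquad\text{for all }y\ge0. \tag{2.2}$$
For $\kappa=1$, (2.2) describes a weighted $\ell_p$ ball. For $p=2$, it says that the feasible region lies between an axis-parallel ellipsoid and its dilation by $\sqrt\kappa$.

For a random variable $Y\ge0$ define
$$N(Y)=\min_{s\ge0}\big\{s+\kappa\|(Y-s)_+\|_r\big\}.$$
This functional is known as a higher-moment risk measure [13]. It is monotone and sublinear, with $N(1)=1$ and $\|Y\|_r\le N(Y)\le\kappa\|Y\|_r$. Regarding $y\in\Re^n_+$ as a function on $\{1,\dots,n\}$, put
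$$\mathcal F^n_{p,\kappa}=\{y\ge0\mid N(y)\le1\}.$$
This set satisfies (2.2) with $m_i=1/n$, and it will turn out to be the worst $(p,\kappa)$-concave set. For $\kappa=1$ it gives the $\ell_p$ ball. For $p=2$ it bounds the mean of the largest $1/\kappa$ fraction of the numbers $x_i^2$.

**Definition 2.2** *For an odd function $f\in L^p$ on $\Re$, let*
$$K_f(a)=\mathbb E f(g)f(g_a),\qquad h_f(a)=\frac{K_f(1)-K_f(a)}{1-a}\quad(-1\le a<1).$$
*For $-1\le a\le0$, let*
$$h_{p,\kappa}(a)=\sup_{f\ne0\text{ odd}}\frac{h_f(a)}{N(f^2)},\qquad \alpha_{p,\kappa}=\min_{-1\le a\le0}h_{p,\kappa}(a).$$

The choice $f=\operatorname{sign}$ gives $K_f(a)=\frac2\pi\arcsin a$ and $h_f=h$. Both $h_f(a)$ and $N(f^2)$ are continuous in $f\in L^p$, so the supremum may be restricted to step functions.

**Lemma 2.3** *The function $h_f$ is convex. It satisfies $h_f\le K_f(1)$ on $[-1,0]$ and $h_f\ge K_f(1)$ on $[0,1)$. The function $h_{p,\kappa}$ is continuous, and $h\le h_{p,\kappa}\le1$.*

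**Proof:** Let $c_k$ be the coefficients of $f$ in the orthonormal Hermite basis. Only odd $k$ occur, and $K_f(a)=\sum c_k^2a^k$. Hence
$$h_f(a)=\sum_{k\text{ odd}}c_k^2P_k(a),\qquad P_k(a)=\frac{1-a^k}{1-a}=k\int_0^1(1-s+sa)^{k-1}\,ds. \tag{2.3}$$
Each $P_k$ is convex because $k-1$ is even. Moreover, $\frac12\le P_k\le1$ on $[-1,0]$ and $P_k\ge1$ on $[0,1)$. This proves the claims on $h_f$.

The bounds on $h_{p,\kappa}$ follow from the choice $f=\operatorname{sign}$ and from $K_f(1)\le N(f^2)$. Finally, $(1+t)h_{p,\kappa}(-t)$ is a finite supremum of the continuous convex functions $\sum c_k^2(1+t^k)/N(f^2)$. It is thus convex and lower semicontinuous on $[0,1]$, and hence continuous. $\square$

Since $P_3''=2$, formula (2.3) also shows that $h$ is strongly convex, as observed in [20]. We denote its minimizer by $-t_0$, so that $t_0=0.68915\cdots$ and $h(-t_0)=\alpha$.

Let $Z$ be feasible for $(R)$. Write $Z_{ij}=d_id_jX_{ij}$ with $d\ge0$, $X\succeq0$ and $\operatorname{diag}(X)=e$. For $i\neq j$ put
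$$T_{ij}=-\operatorname{sign}(q_{ij})X_{ij},\qquad \lambda_{ij}=|q_{ij}|d_id_j(1-T_{ij}),\qquad \Lambda=\sum_{i\ne j}\lambda_{ij},$$
and define
$$A=\min\Big\{0,\ \frac1\Lambda\sum_{i\ne j}\lambda_{ij}T_{ij}\Big\},$$
with $A=0$ if $\Lambda=0$. For $Q\in M^-$ and optimal $Z$, this is the statistic of [20, Section 3].

**Theorem 2.4** *Let $Q\in\mathcal C$, let $\mathcal F$ be $(p,\kappa)$-concave, and let $Z$ be feasible for $(R)$. Then*
$$v(QP)\ge h_{p,\kappa}(A)\,\langle Q,Z\rangle .$$
*In particular, $v(QP)\ge\alpha_{p,\kappa}\,v(R)$.*

**Proof:** Let $f$ be an odd step function. Draw a centered Gaussian vector $\zeta$ with covariance $X$, and set $x_i=d_if(\zeta_i)$. Since $K_f$ is odd,
$$\mathbb E\,x^TQx=K_f(1)\,d^T\widehat Qd+\sum_{i\ne j}|q_{ij}|d_id_j\big(K_f(1)-K_f(T_{ij})\big).$$
The last sum is $\sum\lambda_{ij}h_f(T_{ij})$, taken over the pairs with $T_{ij}\ne1$. The same identity with $K_f(a)$ replaced by $a$ reads $\langle Q,Z\rangle=d^T\widehat Qd+\Lambda$. By (2.1), Lemma 2.3 and Jensen's inequality,
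$$\mathbb E\,x^TQx\ge h_f(A)\big(d^T\widehat Qd+\Lambda\big)=h_f(A)\langle Q,Z\rangle. \tag{2.4}$$

For $s\ge0$ we have $x^2\le sd^2+Y$, where $Y_i=d_i^2(f(\zeta_i)^2-s)_+$. Here $(\mathbb EY^r)^{1/r}=\|(f^2-s)_+\|_r\,d^2$ and $d^2\in\mathcal F$. Applying Definition 2.1 and minimizing over $s$ gives
$$\mathbb E\|x^2\|_{\mathcal F}\le N(f^2). \tag{2.5}$$
By homogeneity, $x^TQx\le v(QP)\|x^2\|_{\mathcal F}$. Take expectations, and then the supremum over $f$. $\square$

**Corollary 2.5** *Fix $p$, $\kappa$ and $0<\varepsilon<\alpha$, and let $Q$ and $\mathcal F$ be as in Theorem 2.4. Given a feasible $Z$ with $\langle Q,Z\rangle\ge v(R)/2>0$, a constant number of rounding trials produces, with probability at least $1/2$, a feasible point of value at least $(\alpha_{p,\kappa}-\varepsilon)\langle Q,Z\rangle$.*

**Proof:** By compactness of $[-1,0]$, there is a fixed finite family of odd step functions with $N(f^2)\le1$, one of which has $h_f(A)\ge\alpha_{p,\kappa}-\varepsilon/2$. Round with that function. By (2.4) and (2.5), the variable
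$$x^TQx-(\alpha_{p,\kappa}-\varepsilon)\langle Q,Z\rangle\|x^2\|_{\mathcal F}$$
has mean at least $\varepsilon v(R)/4$. It never exceeds $\|f\|_\infty^2v(R)$, so it is positive with probability at least $\varepsilon/(4\|f\|_\infty^2)$. In that event, output $x/\|x^2\|_{\mathcal F}^{1/2}$. $\square$

This is a randomized polynomial-time algorithm whenever $(R)$ and $\|\cdot\|_{\mathcal F}$ can be approximated in polynomial time.

## 3 Instances that attain the bound

We now show that Theorem 2.4 cannot be improved. Fix $0<t<1$. For $\mu,\nu\in[0,1]$, let $\Gamma_a(\mu,\nu)=\Pr(g>\theta,\ g_a>\theta')$, where $\Pr(g>\theta)=\mu$ and $\Pr(g>\theta')=\nu$. Borell's theorem [4] states that measurable functions $b,b':\Re^m\to[0,1]$ with means $\mu,\nu$ satisfy
$$\Gamma_{-t}(\mu,\nu)\le\mathbb E\,b(G)b'(G_t)\le\Gamma_t(\mu,\nu). \tag{3.1}$$

Let $S$ be a random variable with values in $[0,M]$. Put $\mu_\tau=\frac12\Pr(S>\tau)$, and choose $\theta_\tau\in[0,\infty]$ with $\Pr(g>\theta_\tau)=\mu_\tau$. We call
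$$f(x)=\int_0^M\big(\mathbf 1[x>\theta_\tau]-\mathbf 1[x<-\theta_\tau]\big)\,d\tau$$
the *odd rearrangement* of $S$. It is odd and nondecreasing, and $|f(g)|$ has the law of $S$. Expanding the product gives
$$K_f(t)=2\int_0^M\!\!\int_0^M(\Gamma_t-\Gamma_{-t})(\mu_\tau,\mu_{\tau'})\,d\tau\,d\tau'. \tag{3.2}$$

**Lemma 3.1** *Every bounded measurable $\phi:\Re^m\to\Re$ satisfies*
$$\tfrac12\,\mathbb E\big(\phi(G)-\phi(G_{-t})\big)^2\le(1+t)\,h_{p,\kappa}(-t)\,N(\phi^2).$$

**Proof:** Let $\phi_o$ be the odd part of $\phi$. By the Hermite expansion, the left side is at most $\|\phi\|_2^2+\mathbb E\phi_o(G)\phi_o(G_t)$. For $0<\tau\le M=\|\phi\|_\infty$ put
$$b_\tau(x)=\tfrac12\big(\mathbf 1[\phi(x)>\tau]+\mathbf 1[\phi(-x)<-\tau]\big). \tag{3.3}$$
This function has mean $\frac12\Pr(|\phi|>\tau)$, and $\phi_o(x)=\int_0^M(b_\tau(x)-b_\tau(-x))\,d\tau$. Therefore
$$\mathbb E\phi_o(G)\phi_o(G_t)=2\iint\big[\mathbb E\,b_\tau(G)b_{\tau'}(G_t)-\mathbb E\,b_\tau(G)b_{\tau'}(-G_t)\big]\,d\tau\,d\tau'. \tag{3.4}$$
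By (3.1) and (3.2), this is at most $K_f(t)$, where $f$ is the odd rearrangement of $|\phi|$. It remains to note that $K_f(1)+K_f(t)=(1+t)h_f(-t)$ and $N(f^2)=N(\phi^2)$. $\square$

The next lemma will let us locate the statistic $A$.

**Lemma 3.2** *Let $(p,\kappa)\ne(2,1)$. If $Y_m\ge0$, $N(Y_m)\le1$ and $\mathbb EY_m\to1$, then $\mathbb E|Y_m-1|\to0$.*

**Proof:** Drop the index $m$. Let $s$ attain the minimum in $N(Y)$, and put $W=(Y-s)_+$. Then $Y=s+W-(s-Y)_+$ and $s+\kappa\|W\|_r\le1$. Consequently
$$\mathbb E(s-Y)_++\big(\kappa\|W\|_r-\mathbb EW\big)\le1-\mathbb EY\to0,$$
and both terms on the left are nonnegative.

If $\kappa>1$, then $\|W\|_r\to0$. If $r>1$, put $c=\|W\|_r\le1$. Then $\|W+c\|_r\ge\mathbb EW+c=2c-o(1)$, and the uniform convexity of $L^r$ gives $\|W-c\|_r\to0$. In both cases $Y$ is within $o(1)$ of a constant in $L^1$, and that constant must tend to $1$. $\square$

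**Theorem 3.3** *For every $a\in(-1,0)$ and $\varepsilon>0$, there is a complete graph with positive weights whose Laplacian $Q$ satisfies*
$$v(QP)\le\big(h_{p,\kappa}(a)+\varepsilon\big)\,v(R)\qquad\text{for }\mathcal F=\mathcal F^n_{p,\kappa}.$$
*If $(p,\kappa)\neq(2,1)$, we may also require that every optimal solution of $(R)$ has $|A-a|\le\varepsilon$.*

**Proof:** Put $t=-a$. For each $m$, partition $\Re^m$ into cells $C_1,\dots,C_n$ of equal Gaussian measure. Choose the partition so that $\mathbb E|G-\bar G|^2\le1$, where $\bar G$ is the Gaussian mean of the cell containing $G$. Products of sufficiently fine quantile intervals will do. Give the edge $ij$ the weight
$$w_{ij}=\Pr(G\in C_i,\ G_{-t}\in C_j)>0.$$
If $\phi=x_i$ on $C_i$, then $x^TQx=\frac12\mathbb E(\phi(G)-\phi(G_{-t}))^2$ and $N(x^2)=N(\phi^2)$. Lemma 3.1 gives
$$v(QP)\le(1+t)h_{p,\kappa}(-t).$$

Next assign to each cell a unit vector in the direction of its mean, chosen arbitrarily if the mean is zero. The Gram matrix of these vectors has diagonal $e\in\mathcal F$. The corresponding step function is within $o(1)$ of $G/\sqrt m$ in $L^2$ as $m\to\infty$, because $|G|/\sqrt m\to1$ in $L^2$. Hence
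$$v(R)\ge\frac{1}{2m}\mathbb E|G-G_{-t}|^2-o(1)=1+t-o(1).$$
This proves the first assertion.

For the second, represent an optimal $Z$ as the Gram matrix of a vector-valued step function $V$. Let $V_k$ be its Hermite component of degree $k$, and write $V_1=BG$. Then
$$v(R)=\sum_k\big(1-(-t)^k\big)\|V_k\|_2^2\le(1+t)\,\mathbb E|V|^2-(t-t^3)\|V-V_1\|_2^2.$$
Since $\mathbb E|V|^2\le N(|V|^2)\le1$, we obtain $\mathbb E|V|^2\to1$ and $\|V-BG\|_2\to0$. By Lemma 3.2, $|V|^2\to1$ in $L^1$, and therefore $|BG|^2\to1$ in $L^1$.

The vectors $G\pm G_{-t}$ have the laws of $\sqrt{2(1\mp t)}\,G$. Polarization therefore gives $\langle BG,BG_{-t}\rangle\to-t$ in $L^1$. If $(i,j)$ denotes the pair of cells containing $(G,G_{-t})$, it follows that $d_id_j\to1$ and $d_id_jX_{ij}\to-t$ in $L^1$. Since $|X_{ij}|\le1$, we conclude that
$$\frac{\mathbb E\,d_id_j(1-X_{ij})X_{ij}}{\mathbb E\,d_id_j(1-X_{ij})}\to-t,$$
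and so $A\to a$. This holds for any sequence of optimal solutions. $\square$

**Corollary 3.4** *The infimum of $v(QP)/v(R)$ over all dimensions, all nonzero $Q\in\mathcal C$ and all $(p,\kappa)$-concave sets equals $\alpha_{p,\kappa}$. It does not change if we restrict to weighted Laplacians and the sets $\mathcal F^n_{p,\kappa}$. Moreover, $\alpha_{p,\kappa}<1$ unless $(p,\kappa)=(2,1)$.*

**Proof:** The first two claims follow from Theorems 2.4 and 3.3 and the continuity of $h_{p,\kappa}$. For the last, suppose that $N(f_m^2)\le1$ and $h_{f_m}(-\frac12)\to1$. Since $P_k(-\frac12)\le\frac34$ for odd $k\ge3$, formula (2.3) forces $f_m^2\to g^2$ in $L^1$. For $(p,\kappa)\ne(2,1)$ this contradicts Lemma 3.2. $\square$

## 4 Hardness of approximation

In this section we show that no other relaxation or algorithm does better, assuming the Unique Games Conjecture.

A unique game is a distribution on constraints $(v,w,\pi)$, where $v\in V$, $w\in W$ and $\pi$ is a permutation of $\{1,\dots,L\}$. A labeling $\ell$ satisfies the constraint if $\ell(w)=\pi(\ell(v))$. The value of the game is the largest probability of satisfaction. The conjecture [10] states that for each $\eta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We use its unweighted bipartite form, which is also the form stated in [18].

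We may assume that $w$ is uniformly distributed. To arrange this, replace $w$ by $\deg(w)$ copies and split each of its constraints equally among them. The value does not change.

For $b:\{\pm1\}^L\to[0,1]$, let $I_i^{\le k}(b)=\sum_{S\ni i,\,|S|\le k}\hat b(S)^2$. Let $x_a$ denote an $a$-correlated copy of a uniform $x\in\{\pm1\}^L$. We use the following two-function form of the Majority Is Stablest theorem ([5, Theorem 3.1], building on [15]).

*For $0<t<1$ and $\delta_0>0$ there are $k$ and $\delta>0$, independent of $L$, with this property. If $b,b':\{\pm1\}^L\to[0,1]$ have means $\mu,\nu$, and $I_i^{\le k}(b),I_i^{\le k}(b')<\delta$ for all $i$, then*
$$\Gamma_{-t}(\mu,\nu)-\delta_0\le\mathbb E\,b(x)b'(x_t)\le\Gamma_t(\mu,\nu)+\delta_0. \tag{4.1}$$

We also need a positivity property. If $\psi_t$ is the density of $(g,g_t)$, then every odd $f$ satisfies
$$K_f(t)=\int_0^\infty\!\!\int_0^\infty k_t(x,y)f(x)f(y)\,dx\,dy,\qquad k_t(x,y)=2\big(\psi_t(x,y)-\psi_t(x,-y)\big)>0. \tag{4.2}$$

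**Theorem 4.1** *Assume the Unique Games Conjecture, and let $\alpha_{p,\kappa}<\beta\le1$. Then it is NP-hard to approximate $v(QP)$ within the ratio $\beta$, even when $Q$ is a weighted Laplacian and $\mathcal F=\mathcal F^n_{p,\kappa}$.*

**Proof:** Choose a rational $t\in(0,1)$ such that $H:=h_{p,\kappa}(-t)<\beta$.

The graph has vertex set $W\times\{\pm1\}^L$. Define $x^\pi$ by $(x^\pi)_{\pi(i)}=x_i$. To sample an edge, draw $v$, then two independent constraints $(w,\pi)$ and $(w',\pi')$ at $v$, and then $(x,x_{-t})$. The endpoints are $u=(w,x^\pi)$ and $u'=(w',(x_{-t})^{\pi'})$, and each is uniformly distributed. With $\bar\phi_v(x)=\mathbb E[\phi(w,x^\pi)\mid v]$, the Laplacian form is
$$\mathcal E(\phi)=\tfrac12\mathbb E\big(\phi(u)-\phi(u')\big)^2=\|\phi\|_2^2-\mathbb E\,\bar\phi_v(x)\bar\phi_v(x_{-t}).$$
The Fourier expansion shows that $\mathcal E(\phi)\le(1+t)\|\phi\|_2^2$.

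If a labeling $\ell$ has value at least $1-\eta$, then $\phi(w,x)=x_{\ell(w)}$ is feasible and $\mathcal E(\phi)\ge(1-2\eta)(1+t)$. It remains to show that, for games of value at most $\eta$, we have $v(QP)\le(1+t)H+o(1)$ as $\eta\to0$. We do so in two steps.

**Step 1.** *For all $M$ and $\varepsilon>0$, if $\eta$ is small enough and $|\phi|\le M$, then $\mathcal E(\phi)\le(1+t)H\,N(\phi^2)+\varepsilon$.*

Define $b_{w,\tau}$ from $\phi(w,\cdot)$ by (3.3), and put $\bar b_{v,\tau}(x)=\mathbb E[b_{w,\tau}(x^\pi)\mid v]$. This function has mean $\frac12\Pr(|\phi(u)|>\tau\mid v)$. The odd part of $\bar\phi_v$ is $\int_0^M(\bar b_{v,\tau}(x)-\bar b_{v,\tau}(-x))\,d\tau$.

Given $\delta_0$, take $k$ and $\delta$ as in (4.1). Call $(v,\tau)$ *bad* if $I_i^{\le k}(\bar b_{v,\tau})\ge\delta$ for some $i$. Fix $\tau$, and label each bad $v$ by such an $i$. Label each $w$ by a random element of the list $\{j\mid I_j^{\le k}(b_{w,\tau})\ge\delta/2\}$, which has at most $2k/\delta$ elements. Label all remaining vertices arbitrarily.

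Influences are convex and at most $1$. So, given a bad $v$, the list of $w$ contains $\pi(i)$ with probability at least $\delta/2$. The labeling therefore has expected value at least $\frac{\delta^2}{4k}\Pr_v[(v,\tau)\text{ is bad}]$. Hence this probability is at most $4k\eta/\delta^2$ for every $\tau$.

Let $f_v$ be the odd rearrangement of the law of $|\phi(u)|$ given $v$. Expand the odd part of $\bar\phi_v$ as in (3.4). Apply (4.1) when neither $(v,\tau)$ nor $(v,\tau')$ is bad, and otherwise bound the integrand by $1$. Since $\Gamma_t\ge\Gamma_{-t}$, comparison with (3.2) gives
$$\mathcal E(\phi)\le\mathbb E_v\big[K_{f_v}(1)+K_{f_v}(t)\big]+4M^2\big(\delta_0+4k\eta/\delta^2\big).$$

Now put $f(x)=\operatorname{sign}(x)\,(\mathbb E_vf_v(x)^2)^{1/2}$. Then $\mathbb E_vK_{f_v}(1)=K_f(1)$. By (4.2) and the Cauchy–Schwarz inequality, $\mathbb E_vK_{f_v}(t)\le K_f(t)$. By Jensen's inequality for $y\mapsto(y-s)_+^r$, we have $N(f^2)\le N(\phi^2)$. The first term in the display is thus at most $(1+t)H\,N(\phi^2)$. Choosing $\delta_0$ and then $\eta$ small completes Step 1.

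**Step 2.** *Removing the bound on $\phi$.*

Let $N(\phi^2)\le1$, so that $\|\phi\|_2\le\|\phi\|_p\le1$. Fix a large integer $J$. For some $j\in\{1,\dots,J\}$ we have $\mathbb E[\phi^2;\,J^j<|\phi|\le J^{j+1}]\le1/J$. Write $\phi=\phi_1+\phi_2+\phi_3$, according as $|\phi|$ lies below, in, or above this range.

Deleting $\phi_2$ changes $\mathcal E$ by $O(J^{-1/2})$. The bilinear form of $\mathcal E$ at $(\phi_1,\phi_3)$ has absolute value at most $2\|\phi_1\|_\infty\|\phi_3\|_1\le2/J$. Step 1 with $M=J^J$ now gives
$$\mathcal E(\phi)\le(1+t)\big(H\,N(\phi_1^2)+\|\phi_3\|_2^2\big)+\varepsilon+O(J^{-1/2}).$$

If $p>2$, then $N(\phi_1^2)\le1$ and $\|\phi_3\|_2^2\le J^{2-p}$. If $p=2$, let $s\le1$ attain the minimum in $N(\phi^2)$. The three parts have disjoint supports, and $\Pr(\phi_3\ne0)\le J^{-2}$. Hence
$$N(\phi_1^2)\le1-\kappa\,\mathbb E(\phi_3^2-s)_+\le1-\kappa\|\phi_3\|_2^2+\kappa J^{-2}.$$
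For $p=2$, the choice $f(x)=x$ in Definition 2.2 shows that $H\kappa\ge1$.

In both cases, then, $H\,N(\phi_1^2)+\|\phi_3\|_2^2\le H+o(1)$ as $J\to\infty$. We choose $J$, $\varepsilon$ and $\eta$ in this order, and the theorem follows. $\square$

## 5 Further analysis of the ratio

We now compare $\alpha_{p,\kappa}$ with $\alpha$. The comparison is governed by the function
$$\xi_t(x)=\frac{1+\big|\mathbb E[\operatorname{sign}(g_t)\mid g=x]\big|}{1+\frac2\pi\arcsin t}=\frac{2\,\Phi\big(t|x|/\sqrt{1-t^2}\big)}{1+\frac2\pi\arcsin t},\qquad 0<t<1.$$
It takes values in $[\frac12,2]$, has mean $1$, and has supremum $\pi/\arccos(-t)$. Put
$$\kappa_p=\|\xi_{t_0}\|_{p/(p-2)}>1,\qquad\text{so that}\qquad\kappa_2=\frac{\pi}{\arccos(-t_0)}=1.34767\cdots.$$

Write an odd function as $f=\varphi\cdot\operatorname{sign}$ with $\varphi$ even, and let $\mathcal B(\varphi)=h_f(-t)$. This is a quadratic form in $\varphi$, and $0\le\mathcal B(\varphi)\le\mathbb E\varphi^2$ by Lemma 2.3. By (4.2), it does not decrease when $\varphi$ is replaced by an even function that dominates $|\varphi|$.

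Substituting $2\varphi(x)\varphi(y)=\varphi(x)^2+\varphi(y)^2-(\varphi(x)-\varphi(y))^2$ in (4.2) yields
$$\mathcal B(\varphi)=h(-t)\,\mathbb E\,\xi_t\varphi^2-\frac1{2(1+t)}\int_0^\infty\!\!\int_0^\infty k_t(x,y)\big(\varphi(x)-\varphi(y)\big)^2dx\,dy. \tag{5.1}$$
In particular, for a constant $c$ and an even function $z$,
$$\mathcal B(c+z)=h(-t)\big(c^2+2c\,\mathbb E\,\xi_tz\big)+\mathcal B(z). \tag{5.2}$$

**Theorem 5.1** *For $0<t<1$,*
$$h(-t)\le h_{p,\kappa}(-t)\le h(-t)\max\{1,\ \|\xi_t\|_{r'}/\kappa\},$$
*and the first inequality is strict if $\kappa<\|\xi_t\|_{r'}$. Consequently, $\alpha_{p,\kappa}=\alpha$ if and only if $\kappa\ge\kappa_p$.*

**Proof:** For every $s\ge0$, Hölder's inequality gives
$$\mathbb E\,\xi_t\varphi^2\le s+\|\xi_t\|_{r'}\|(\varphi^2-s)_+\|_r.$$
Together with (5.1), this proves the upper bound.

Suppose that $\kappa<\|\xi_t\|_{r'}$. There is then a bounded even $z\ge0$ with $\mathbb E\,\xi_tz>\kappa\|z\|_r$. We may take $z=\xi_t^{r'-1}$ if $r>1$, and $z=\mathbf 1[\xi_t>\kappa]$ if $r=1$. For $\varphi=1+\eta z$, formula (5.2) and the choice $s=1$ give
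$$\mathcal B(\varphi)\ge h(-t)(1+2\eta\,\mathbb E\,\xi_tz),\qquad N(\varphi^2)\le1+2\eta\kappa\|z\|_r+O(\eta^2).$$
The quotient exceeds $h(-t)$ for small $\eta>0$.

The last claim follows because $h_{p,\kappa}$ is continuous and $h(a)>\alpha$ for $a\ne-t_0$. $\square$

For $p=2$ this gives a sharp transition, and we can also find its exponent.

**Theorem 5.2** *Consider $Q\in\mathcal C$ and the sets $\mathcal F$ whose feasible region lies between an axis-parallel ellipsoid centered at the origin and its dilation by $\sqrt\kappa$. The worst-case ratio of $(R)$ is $\alpha_{2,\kappa}$. It equals $\alpha$ if and only if $\sqrt\kappa\ge\sqrt{\kappa_2}=1.16089\cdots$. As $\varepsilon\downarrow0$,*
$$\alpha_{2,\kappa_2-\varepsilon}=\alpha+\varepsilon^{\,1+1/t_0^2+o(1)},\qquad\text{where }1+1/t_0^2=3.105\cdots.$$

**Proof:** These sets satisfy (2.2) with $p=2$, and they include $\mathcal F^n_{2,\kappa}$. The first two claims therefore follow from Corollary 3.4 and Theorem 5.1.

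Let $\kappa=\kappa_2-\varepsilon$, with $\varepsilon$ so small that $\alpha\kappa\ge1.1$. We first show that, for an absolute constant $c_1>0$ and all $0<t<1$,
$$c_1\,\mathbb E(\xi_t-\kappa)_+^2\le h_{2,\kappa}(-t)-h(-t)\le10\,\mathbb E(\xi_t-\kappa)_+^2. \tag{5.3}$$

For the upper bound, let $N(\varphi^2)=1$, with minimizer $s=c^2$ and $0\le c\le1$. Put $z=(|\varphi|-c)_+$. Then $1=c^2+2\kappa c\,\mathbb Ez+\kappa\,\mathbb Ez^2$ and $\mathcal B(\varphi)\le\mathcal B(c+z)$. By (5.2),
$$\mathcal B(\varphi)-h(-t)\le2c\,h(-t)\,\mathbb E(\xi_t-\kappa)z-\big(\kappa h(-t)-1\big)\mathbb Ez^2\le\mathbb E\big[2(\xi_t-\kappa)_+z-z^2/10\big].$$
Maximizing pointwise over $z$ gives the upper bound.

For the lower bound, take $z=(\xi_t-\kappa)_+/\kappa$. Then $N((1+z)^2)\le n_0:=1+2\kappa\,\mathbb Ez+\kappa\,\mathbb Ez^2\le7$. By (5.2),
$$\mathcal B(1+z)-h(-t)\,n_0\ge\frac{h(-t)}\kappa\,\mathbb E(\xi_t-\kappa)_+^2.$$
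This proves (5.3).

The Gaussian tail estimate $1-\Phi(x)=e^{-(1+o(1))x^2/2}$ gives
$$\Pr(\xi_t>\sup\xi_t-u)=u^{(1-t^2)/t^2+o(1)}\qquad(u\downarrow0),$$
uniformly for $t$ near $t_0$. So (5.3) at $t=t_0$ gives $\alpha_{2,\kappa}-\alpha\le\varepsilon^{1+1/t_0^2+o(1)}$.

For the converse, choose $c_2>0$ so that $|t-t_0|\le c_2\varepsilon$ implies $\sup\xi_t\ge\kappa+\varepsilon/2$. For such $t$,
$$\mathbb E(\xi_t-\kappa)_+^2\ge(\varepsilon/4)^2\Pr(\xi_t>\sup\xi_t-\varepsilon/4)=\varepsilon^{1+1/t_0^2+o(1)}.$$
For all other $t$, the strong convexity of $h$ gives $h(-t)-\alpha=\Omega(\varepsilon^2)$, which is larger. $\square$

Finally we return to the $\ell_p$ ball. By Corollary 3.4, its worst-case ratio on $\mathcal C$ is $\alpha_{p,1}$.

**Theorem 5.3** *For $2<p<\infty$,*
$$\max\{\alpha,\gamma_{p^*}^2\}<\alpha_{p,1}\le\alpha\kappa_p.$$
*As $p\to\infty$,*
$$\alpha_{p,1}=\alpha+\frac{2\alpha}p\,\mathbb E[\xi_{t_0}\ln\xi_{t_0}]+O(p^{-2}),$$
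*where the expectation is positive. Moreover, $0.891<\alpha_{4,1}<0.895$.*

**Proof:** Theorem 5.1 gives $\alpha<\alpha_{p,1}\le\alpha\kappa_p$. The function $f(x)=\operatorname{sign}(x)|x|^{p^*-1}$ is not linear, and its first Hermite coefficient is $c_1=\gamma_{p^*}\|f\|_p$. By (2.3), $h_f\ge c_1^2+\frac12\sum_{k\ge3}c_k^2$ on $[-1,0]$. Hence $\alpha_{p,1}>\gamma_{p^*}^2$.

For the expansion, take $\varphi=\xi_t^{1/(p-2)}$. Then $\mathbb E\,\xi_t\varphi^2/\|\varphi^2\|_r=\|\xi_t\|_{r'}$. Also $\varphi=1+O(1/p)$ uniformly, and $k_t$ has total mass at most $1$. The double integral in (5.1) is therefore $O(p^{-2})$. With the upper bound of Theorem 5.1, this gives, uniformly in $t$,
$$h_{p,1}(-t)=h(-t)\|\xi_t\|_{r'}+O(p^{-2})=h(-t)\Big(1+\frac2p\,\mathbb E[\xi_t\ln\xi_t]\Big)+O(p^{-2}).$$
The expectation is bounded and is Lipschitz in $t$ near $t_0$. It is positive by Jensen's inequality. Since $h$ is strongly convex, the minimum over $t$ differs from the value at $t_0$ by $O(p^{-2})$.

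Now let $p=4$. The conditional expectation in the definition of $\xi_t$ has second moment $\frac2\pi\arcsin t^2$. Thus
$$\alpha\kappa_4=\alpha\,\frac{\big(1+\frac4\pi\arcsin t_0+\frac2\pi\arcsin t_0^2\big)^{1/2}}{1+\frac2\pi\arcsin t_0}=0.8945\cdots.$$
For the lower bound take $f(x)=\operatorname{sign}(x)+bx$ with $b=0.15$, and put $\mu=\sqrt{2/\pi}$. Then $h_f=h+2b\mu+b^2$, so
$$\alpha_{4,1}\ge\frac{\alpha+2b\mu+b^2}{(1+4b\mu+6b^2+8b^3\mu+3b^4)^{1/2}}>0.891.\qquad\square$$

To summarize, on the cone of Xu and Zhang and over $(p,\kappa)$-concave feasible sets, the bounds $h(A)$ and $\alpha$ can be raised to $h_{p,\kappa}(A)$ and $\alpha_{p,\kappa}$, and no further. The ratio improves on $\alpha$ precisely when $\kappa<\kappa_p$. These are worst-case statements over each class, witnessed by the sets $\mathcal F^n_{p,\kappa}$, and an individual set in the class may admit a better ratio. Finding the exact ratio for an arbitrary permutation-invariant constraint remains open.

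## References

[1] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Inapproximability of matrix $p\to q$ norms, arXiv:1802.07425.

[2] E.G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric H-matrices, *Linear Algebra and its Applications*, 2005 (405): 239-248.

[3] E.M. Borba, E. Fritscher, C. Hoppen and S. Richter, The $p$-spectral radius of the Laplacian matrix, *Preprint 2017-1*, Technische Universität Chemnitz, 2017.

[4] C. Borell, Geometric bounds on the Ornstein-Uhlenbeck velocity process, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1985 (70): 1-13.

[5] I. Dinur, E. Mossel and O. Regev, Conditional hardness for approximate coloring, *SIAM Journal on Computing*, 2009 (39): 843-873.

[6] U. Feige and M. Langberg, The RPR$^2$ rounding technique for semidefinite programs, *Journal of Algorithms*, 2006 (60): 1-23.

[7] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms*, 2002 (20): 403-440.

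[8] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM*, 1995 (42): 1115-1145.

[9] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *ACM Transactions on Algorithms*, 2016 (12).

[10] S. Khot, On the power of unique 2-prover 1-round games, In *Proceedings of the 34th Annual ACM Symposium on Theory of Computing*, 2002, 767-775.

[11] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing*, 2007 (37): 319-357.

[12] G. Kindler, A. Naor and G. Schechtman, The UGC hardness threshold of the $L_p$ Grothendieck problem, *Mathematics of Operations Research*, 2010 (35): 267-283.

[13] P.A. Krokhmal, Higher moment coherent risk measures, *Quantitative Finance*, 2007 (7): 373-387.

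[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, 1979.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics*, 2010 (171): 295-341.

[16] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optimization Methods and Software*, 1998 (9): 141-160.

[17] R. O'Donnell and Y. Wu, An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests, In *Proceedings of the 40th Annual ACM Symposium on Theory of Computing*, 2008, 335-344.

[18] OpenAI, The Unique Games Theorem, *Preprint*, github.com/openai/math, September 2026.

[19] D. Steinberg, Computation of matrix norms with applications to robust optimization, *Research Thesis*, Technion, 2005.

[20] D. Xu and S. Zhang, Approximation bounds for quadratic maximization with semidefinite programming relaxation, *Preprint*, December 2002.

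[21] S. Zhang, Quadratic maximization and semidefinite relaxation, *Mathematical Programming*, 2000 (87): 453-465.
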